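# Universal Gossip Algorithms: One Contact Matrix Within $\log_2 n$ of Every Balanced One

Claude

*Autonomous unpublished manuscript*

***Abstract*—** In randomized gossip, each of $n$ nodes calls a neighbor at the ticks of a unit-rate Poisson clock, and the two nodes average their values. The calling probabilities are usually tuned for one objective, the spectral gap, by a semidefinite program over the whole network.

We show that every graph has a single matrix of calling probabilities whose Laplacian, multiplied by $\log_2 n$, dominates the Laplacian of every balanced (doubly stochastic) matrix on the graph. The dominating matrix need not itself be balanced. The factor $\log_2 n$ is attained exactly by the hypercube. With a constant-factor loss, each node can determine its probabilities from its $O(\log n)$-hop neighborhood. No rule that sees $n^{1/4}$ hops avoids a logarithmic loss on all graphs, even for the spectral gap alone. Separately, and again with a constant-factor loss, each node can be restricted to a bounded number of neighbors.

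As a consequence, on every initial vector this fixed algorithm comes within relative root-mean-square error $\epsilon$ of any $T$-round schedule of symmetric positive semidefinite averaging steps, in time $O(\epsilon^{-2}T\log n)$. The schedule may depend on the initial vector. The proof rests on a sharp inequality for the directions determined by $n$ points in Euclidean space. The same inequality gives the exponential lower bound for approximate two-query locally decodable codes conjectured by Briët, Dvir, Hu and Saraf.

## I. INTRODUCTION

Nodes in a sensor or peer-to-peer network know little about its distant parts, and they have to decide whom to call before the data arrive. Boyd, Ghosh, Prabhakar and Shah [BGPS05] showed that the worst-case speed of randomized averaging is governed by one eigenvalue, which can be optimized by a semidefinite program (SDP). The optimizer depends on the entire graph. It is also designed for the slowest initial vector only, and can be poor on the vector at hand.

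As a toy example, place sensors at the vertices of a $d$-dimensional hypercube, and suppose that one half of the cube is warm and the other half cold. A scheduler who knows which coordinate separates the halves finishes in one round. A fixed randomized algorithm must divide its calls among $d$ directions, and so needs time of order $d=\log_2 n$ for one of them. A general graph may have degrees of order $n$ and exponentially many competing cuts, so one might expect a much larger loss there.

We prove that the hypercube is the worst case. On every graph, one gossip matrix is within a factor $\log_2 n$ of all balanced ones at once, in the positive semidefinite order. This order is preserved under sums, so such a matrix can be assembled from small pieces of the network, and the design problem becomes local.

The result depends on a particular feature of the model of [BGPS05]: it limits the rate at which a node *places* calls, but not the rate at which it *receives* them. If both rates are limited, the best factor can be as large as $n-1$.

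### A. Problem Formulation and Definitions

Let $G=(V,E)$ be a connected graph on $n\ge2$ labelled nodes. Write $b_{ij}=e_i-e_j$, let $\|\cdot\|$ be the Euclidean or operator norm, and write $A\preceq B$ if $B-A$ is positive semidefinite.

- **Gossip matrices.** A *gossip matrix* on $G$ is a nonnegative matrix $P$ with unit row sums such that $P_{ij}=0$ for distinct nonadjacent $i,j$. It is *balanced* if its column sums also equal one. Every symmetric gossip matrix is balanced.

- **Algorithm $\mathcal A(P)$.** The nodes have independent rate-one Poisson clocks. When its clock ticks, node $i$ calls $j$ with probability $P_{ij}$, and the vector of values $x$ becomes $x-\frac12b_{ij}b_{ij}^\top x$. The choice $j=i$ means that $i$ stays idle. Time is absolute time throughout. The error vector is $y(t)=x(t)-x_{\rm ave}\mathbf 1$, where $x_{\rm ave}$ is the average of the initial values.

- **Laplacian.** Put
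$$L_P=\sum_{i,j}P_{ij}\,b_{ij}b_{ij}^\top .$$
The mean update matrix of [BGPS05] is $I-L_P/2n$. Let $\gamma(P)$ be the second smallest eigenvalue of $L_P$, and let $\gamma_{\rm bal}(G)$ be the maximum of $\gamma(Q)$ over balanced $Q$. Symmetrizing a balanced $Q$ does not change $L_Q$.

*Definition 1:* A gossip matrix $P$ is *$\kappa$-universal* if $L_Q\preceq\kappa L_P$ for every balanced gossip matrix $Q$ on $G$.

*Definition 2:* A *rule of horizon $r$* assigns a gossip matrix to each graph so that row $i$ is a function of $n$, $i$, and the labelled subgraph induced by the nodes within distance $r$ of $i$.

A $\kappa$-universal matrix is within a factor $\kappa$ of the best balanced matrix for every eigenvalue, every cut and every effective resistance simultaneously. In particular $\gamma(P)\ge\gamma_{\rm bal}(G)/\kappa$. Moving idle probability to a neighbor only increases $L_P$, so idling can always be removed.

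### B. Previous Results

In absolute time, the moment estimates behind the main theorem of [BGPS05] take the following form.

*Theorem 1 ([BGPS05]):* Under $\mathcal A(P)$,
$$\mathbb E\,y(t)=e^{-tL_P/2}y(0),\qquad \mathbb E\|y(t)\|^2\le e^{-\gamma(P)t/2}\|y(0)\|^2 .$$

That paper maximizes $\gamma(P)$ by an SDP. It also gives a decentralized subgradient method, each iteration of which uses network-wide averaging. Over symmetric matrices, the problem is essentially the fastest mixing Markov chain problem [BDX04]. Its value is related to the vertex expansion $\psi$ of $G$ and the maximum degree $\Delta$.

*Theorem 2 ([OZ22], [KLT22], [JPV22]):* There are absolute constants $c,C>0$ such that $c\,\psi^2/\log(2\Delta)\le\gamma_{\rm bal}(G)\le C\psi$.

The standard local choices, such as the maximum-degree and Metropolis chains, can lose a factor of order $\Delta$ against $\gamma_{\rm bal}$; see [BDX04], [OZ22]. Kwok, Lau and Tung [KLT22] also optimize higher eigenvalues, with weights that may differ from one eigenvalue to another. Weights adapted to the data are studied in [DKJS22].

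For rumor spreading, Censor-Hillel, Haeupler, Kelner and Maymounkov [CHKM12] exploit the one-sided gossip constraint through sparse spanners. Spanners that also control congestion appear in [CP25]. Spectral sparsifiers of bounded arboricity [CCPP18] approximate one given Laplacian, whereas Definition 1 concerns a whole polytope of Laplacians.

### C. Our Results

Our main result is the following.

*Theorem 3:* Every connected graph on $n\ge2$ nodes has a $(\log_2 n)$-universal gossip matrix, which can be obtained from an SDP of polynomial size. On the hypercube with $n=2^d$ nodes, no gossip matrix is $\kappa$-universal for any $\kappa<\log_2 n$.

Universal matrices can be made local, and they can be made sparse.

*Theorem 4:*

(a) For each $0<\eta\le1$, there is a rule of horizon $3\lceil(3/\eta)\ln(2n/\eta)\rceil$ whose output is $(1+\eta)\log_2 n$-universal on every connected graph.

(b) Every connected graph has a $(6\log_2 n)$-universal matrix under which each node calls at most $576$ different neighbors.

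(c) For infinitely many $n$ and every rule of horizon at most $n^{1/4}$, there is a connected $n$-node graph on which the output $P$ satisfies $\gamma(P)\le160\,\gamma_{\rm bal}(G)/\log_2 n$.

Part (b) is an existence statement; we do not claim that its matrix is local.

Next we compare gossip with synchronous schedules that know the data. For the widest class of schedules we use the two-register scheme of Even et al. [EBB+21], with our own choice of parameters. In algorithm $\mathcal A_T(P)$, node $i$ holds $x_i$ and $z_i$, both initially $x_i(0)$. Between calls,
$$\dot x=\omega(z-x),\qquad \dot z=\omega(x-z),\qquad\text{where }\omega=\frac1{\kappa T}.$$
When $i$ calls $j$,
$$(x,z)\leftarrow\Big(x-\tfrac12b_{ij}b_{ij}^\top x,\ \ z-\big(T-\tfrac12\big)b_{ij}b_{ij}^\top x\Big).$$

*Theorem 5:* Let $P$ be $\kappa$-universal, let $x(0)$ be arbitrary, and let $T\ge1$. Let $Q_1,\dots,Q_T$ be balanced gossip matrices on $G$, possibly depending on $x(0)$, such that $\|Q_T\cdots Q_1y(0)\|\le\delta\|y(0)\|$.

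(a) If every $Q_s$ is symmetric and positive semidefinite, then under $\mathcal A(P)$, for all $t>0$,
$$\big(\mathbb E\|y(t)\|^2\big)^{1/2}\le\Big(\delta+\sqrt{\kappa(T+2)/(2t)}\Big)\|y(0)\|.$$

(b) Without that assumption, under $\mathcal A_T(P)$ the time average $\bar y(t)=\frac1t\int_0^ty(s)\,ds$ satisfies
$$\big(\mathbb E\|\bar y(t)\|^2\big)^{1/2}\le\Big(\sqrt2\,\delta+\sqrt{2\kappa T/t}\Big)\|y(0)\|.$$

Part (a) covers all schedules of pairwise averages along matchings. Part (b) also covers nonreversible iterations and schedules that route values by swapping them.

The restriction to balanced competitors cannot be dropped from Theorem 3 (Section II-B). In particular, we do not claim that a local matrix on $G$ matches the unbalanced optimum of the SDP in [BGPS05]. It does so up to a factor $O(\log n)$ if a call may be forwarded once (Corollary 2).

Theorems 3, 4 and 5 are proved in Sections II, III and IV. Section V gives applications.

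## II. PROOF OF THEOREM 3

### A. Upper Bound

The main step is a geometric inequality that involves neither the dimension nor the distances between the points.

*Lemma 1:* For any $f_1,\dots,f_n\in\mathbb R^m$ there are matrices $A_1,\dots,A_n\succeq0$ with $\operatorname{Tr}A_i\le\frac12\log_2 n$ such that
$$\frac{(f_i-f_j)(f_i-f_j)^\top}{\|f_i-f_j\|^2}\preceq A_i+A_j\qquad\text{whenever }f_i\ne f_j. \tag{1}$$

We will observe one of the points in Gaussian noise, and take $A_i$ to be the accumulated error covariance of the Bayes estimator when that point is $f_i$. Identity (2) below is the known relation between information and estimation error [Dun70], [GSV05], [Ver10]. We include its short derivation.

*Proof:* For $t>0$, let $p_l=p_l(t,\cdot)$ be the density of the Gaussian law $N(tf_l,tI)$, and define
$$w_l=\frac{p_l}{\sum_kp_k},\qquad \hat f=\sum_lw_lf_l .$$
Under $\mathbb E_i$, these functions are evaluated at $(t,Y_t)$, where $Y_t=tf_i+B_t$ and $B$ is a standard Brownian motion. Set
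$$A_i=\frac1{4\ln2}\int_0^\infty\mathbb E_i\big[(f_i-\hat f)(f_i-\hat f)^\top\big]\,dt .$$

**Bounding the trace.** Let $Z_l=\exp(f_l^\top Y_t-t\|f_l\|^2/2)$, so that $w_l=Z_l/\sum_kZ_k$. This equals $1/n$ at $t=0$. Itô's formula gives $dZ_l=Z_l\,f_l^\top dY$, and hence
$$d\ln\sum_kZ_k=\hat f^\top dY-\tfrac12\|\hat f\|^2dt .$$
Subtract this from $d\ln Z_i$ and substitute $dY=f_i\,dt+dB$. The result is
$$d\ln w_i=(f_i-\hat f)^\top dB+\tfrac12\|f_i-\hat f\|^2dt .$$
Since $\hat f$ is bounded, the stochastic integral has mean zero. Therefore
$$\int_0^\tau\mathbb E_i\|f_i-\hat f\|^2dt=2\ln n+2\,\mathbb E_i\ln w_i(\tau,Y_\tau). \tag{2}$$
As $w_i\le1$, the integral defining $A_i$ converges, and $\operatorname{Tr}A_i\le 2\ln n/(4\ln2)=\frac12\log_2n$.

**The case of two points.** Fix $i,j$ with $D=f_i-f_j\ne0$, and put
$$h(t)=\int_{\mathbb R^m}\frac{p_ip_j}{p_i+p_j}.$$
Consider the configuration consisting of $f_i$ and $f_j$ alone. Its estimator $\hat f'=(p_if_i+p_jf_j)/(p_i+p_j)$ satisfies
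$$p_i\|f_i-\hat f'\|^2+p_j\|f_j-\hat f'\|^2=\|D\|^2\frac{p_ip_j}{p_i+p_j}.$$
For this configuration the last term of (2) tends to zero. Indeed, $\ln(1+s)\le\sqrt s$ gives, at time $\tau$,
$$0\le\mathbb E_i\ln(1+p_j/p_i)\le\int\sqrt{p_ip_j}=e^{-\tau\|D\|^2/8},$$
and the same holds with $i$ and $j$ exchanged. Adding the two instances of (2), we obtain
$$\|D\|^2\int_0^\infty h(t)\,dt=4\ln2. \tag{3}$$

**Comparison.** Return to the estimator $\hat f$ of all $n$ points, and fix $u\in\mathbb R^m$. The functions $a=u^\top(f_i-\hat f)$ and $a'=u^\top(f_j-\hat f)$ differ by the constant $u^\top D$. By Cauchy–Schwarz, pointwise,
$$p_ia^2+p_ja'^2\ge(u^\top D)^2\frac{p_ip_j}{p_i+p_j}.$$
Integrating over space and time and using (3) gives $u^\top(A_i+A_j)u\ge(u^\top D)^2/\|D\|^2$. This is (1). ∎

Now consider the following semidefinite feasibility problem. Its variables are $P$ and the symmetric $n\times n$ matrices $X_1,\dots,X_n$.
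$$\begin{aligned}
&P\text{ is a gossip matrix on }G,\qquad X_i\succeq0\quad(i\in V),\\
&b_{ij}b_{ij}^\top\preceq X_i+X_j\quad(\{i,j\}\in E),\\
&2\textstyle\sum_iX_i\preceq(\log_2n)\,L_P .
\end{aligned}\tag{4}$$

*Lemma 2:* Problem (4) is feasible for every graph, connected or not. If $P$ is part of a solution, then $L_Q\preceq(\log_2n)L_P$ for every nonnegative $Q$ that is supported on the edges and the diagonal and has row and column sums at most one.

*Proof:* For the second assertion,
$$L_Q\preceq\sum_{i\ne j}Q_{ij}(X_i+X_j)\preceq2\sum_iX_i\preceq(\log_2n)L_P .$$

For feasibility, put $\kappa=\log_2n$. Let $\mathcal K$ be the set of matrices $\kappa L_P-2\sum_iX_i-S$, where $S\succeq0$ and $(P,X)$ satisfies the first two lines of (4). We must show that $0\in\mathcal K$.

The set $\mathcal K$ is nonempty and convex. It is also closed: $P$ ranges over a compact set, so along a convergent sequence in $\mathcal K$ the positive semidefinite matrices $X_i$ and $S$ have bounded traces.

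Suppose that $0\notin\mathcal K$. Then some symmetric $Y$ satisfies $\operatorname{Tr}(YM)\le-1$ for all $M\in\mathcal K$. Since $S\succeq0$ is arbitrary, $Y\succeq0$. Since $\operatorname{Tr}M\le2n\kappa$ on $\mathcal K$, we may add a small multiple of $I$ to $Y$ and assume that
$$Y\succ0,\qquad\operatorname{Tr}(YM)<0\quad\text{for all }M\in\mathcal K. \tag{5}$$

Apply Lemma 1 to the distinct points $f_i=Y^{1/2}e_i$. Let $r_i$ be the largest value of $\|f_i-f_j\|$ over the neighbors $j$ of $i$. Let $P$ be the matrix under which $i$ always calls a neighbor attaining this value. For an isolated node, set $r_i=0$ and $P_{ii}=1$. Then $\operatorname{Tr}(YL_P)=\sum_ir_i^2$.

For each edge $\{i,j\}$, (1) gives
$$Y^{1/2}b_{ij}b_{ij}^\top Y^{1/2}\preceq\|f_i-f_j\|^2(A_i+A_j)\preceq r_i^2A_i+r_j^2A_j .$$
So the matrices $X_i=r_i^2\,Y^{-1/2}A_iY^{-1/2}$ satisfy the first two lines of (4). Moreover,
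$$2\sum_i\operatorname{Tr}(YX_i)=2\sum_ir_i^2\operatorname{Tr}A_i\le\kappa\sum_ir_i^2=\kappa\operatorname{Tr}(YL_P).$$
This contradicts (5). ∎

Lemma 2 proves the first part of Theorem 3. The quantity $\sum_ir_i^2$ in its proof is familiar from the study of vertex expansion [BHT00], [LRV13].

### B. Lower Bound

*Lemma 3:* Let $P$ be any gossip matrix on the hypercube $\{0,1\}^d$. If $P$ is $\kappa$-universal, then $\kappa\ge d$. Moreover, there is a nonconstant initial vector that is averaged exactly by one round of pairwise averages along a matching, but for which $\mathcal A(P)$ has $\mathbb E\|y(t)\|^2\ge e^{-4t/d}\|y(0)\|^2$.

*Proof:* Let $\chi_k(u)=(-1)^{u_k}$. Each edge changes exactly one of these functions, so $\sum_k\chi_k^\top L_P\chi_k\le4n$. Fix $k$ with $\chi_k^\top L_P\chi_k\le4n/d$. The permutation matrix $Q$ that flips bit $k$ is balanced, and $\chi_k^\top L_Q\chi_k=4n$. Hence $\kappa\ge d$.

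The matrix $(I+Q)/2$ sends $\chi_k$ to zero. For $y(0)=\chi_k$, Theorem 1 and Jensen's inequality give
$$\mathbb E\|y(t)\|^2\ge\chi_k^\top e^{-tL_P}\chi_k\ge ne^{-4t/d}.\qquad∎$$

This completes the proof of Theorem 3. It also shows that the trace bound in Lemma 1 is best possible when $n$ is a power of two, and that the logarithmic slowdown in Theorem 5(a) is necessary.

Two examples explain the asymmetry in Definition 1.

- **The matrix $P$ must be allowed to be unbalanced.** On a star, a balanced $P$ has $P_{ij}+P_{ji}\le2/(n-1)$ on some edge. Comparison with the transposition of that edge gives $\kappa\ge n-1$.

- **The load of the competitor must be limited.** On the complete graph, $\operatorname{Tr}L_P\le2n$, so $(L_P)_{vv}\le2$ for some node $v$. The matrix $Q$ under which every node calls $v$ has $(L_Q)_{vv}\ge n-1$.

Between these extremes the loss grows linearly with the load. Suppose that a gossip matrix $Q$ has column sums at most $c$. Then $(Q+Q^\top)/(1+c)$ becomes balanced once its diagonal is increased. Hence $L_Q\preceq\frac{1+c}2\kappa L_P$ for every $\kappa$-universal $P$.

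## III. DESIGN OF A UNIVERSAL ALGORITHM

### A. Distributed Construction

We solve (4) on the parts of a random partition and average the answers. The partition is a variant of the low-diameter decompositions of [LS93] and [MPX13].

Put $\beta=\eta/3$ and $\rho=\lceil\beta^{-1}\ln(2n/\eta)\rceil$. Let $a_i(u)=e^{-\beta\operatorname{dist}(i,u)}$ if $\operatorname{dist}(i,u)\le\rho$, and $a_i(u)=0$ otherwise.

- Each node $u$ draws an independent rate-one exponential variable $\zeta_u$.
- Node $i$ selects the node $u$ that minimizes $\zeta_u/a_i(u)$ among those with $a_i(u)>0$.
- Nodes that make the same selection form a *cluster*.

*Lemma 4:* Adjacent nodes lie in the same cluster with probability at least $1/(1+\eta)$.

*Proof:* Fix an edge $\{i,j\}$, and let $a^-=\min(a_i,a_j)$ and $a^+=\max(a_i,a_j)$. If $a^-(u)>0$, then conditioning on $\zeta_u$ shows that both nodes select $u$ with probability
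$$\Big(\sum_v\max\Big\{\frac{a_i(v)}{a_i(u)},\frac{a_j(v)}{a_j(u)}\Big\}\Big)^{-1}\ge\frac{a^-(u)}{\sum_va^+(v)} .$$
For each $v$, either $a^+(v)\le e^\beta a^-(v)$, or $a^-(v)=0$ and $a^+(v)=e^{-\beta\rho}$. Also $\sum_va^-(v)\ge2e^{-\beta}\ge1$. Hence
$$\frac{\sum_va^+(v)}{\sum_va^-(v)}\le e^\beta+ne^{-\beta\rho}\le1+\eta .$$
Summing the first inequality over $u$ finishes the proof. ∎

*Proof of Theorem 4(a):* Fix one solution of (4) for each labelled graph. For a cluster $S$, let $P^S$ be the gossip matrix so assigned to the induced graph $G[S]$. Define $P=\mathbb E\big[\bigoplus_SP^S\big]$. For balanced $Q$, Lemmas 4 and 2 give
$$\frac{L_Q}{1+\eta}\preceq\mathbb E\sum_S\sum_{i,j\in S}Q_{ij}b_{ij}b_{ij}^\top\preceq(\log_2n)\,\mathbb E\sum_SL_{P^S}=(\log_2n)L_P. \tag{6}$$
The cluster of $i$ lies within distance $2\rho$ of $i$, and the selection made by any node depends only on its ball of radius $\rho$. Thus row $i$ of $P$ is determined by the ball of radius $3\rho$ around $i$. ∎

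The expectation can be replaced by a small sample, and the required information can itself be collected by gossip.

*Corollary 1:* Suppose that the nodes know $n$ and the labels of their neighbors, and that message size and local computation are unrestricted. In $O(\log^2n)$ synchronous rounds, with one call per node per round, they can compute their rows of a matrix that is $(4\log_2n)$-universal with probability at least $1-n^{-2}$.

*Proof:* Take $\eta=1$ and average over $\lceil32\ln n\rceil$ independent partitions. By Hoeffding's inequality, a given edge lies inside a cluster in fewer than a quarter of them with probability at most $n^{-4}$. If this happens for no edge, then (6) holds for the sample average, with $4$ in place of $1+\eta$.

Each node needs the adjacency lists and random variables of the nodes within distance $3\rho$. Haeupler [Hae15] gives a deterministic protocol in this model that delivers every node's message to all nodes within distance $k$ in $O((k+\log n)\log n)$ rounds. Apply it with $k=3\rho$. ∎

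The number of rounds depends neither on the diameter nor on the averaging time.

Let $G^2$ be the graph that joins nodes at distance at most two in $G$. A call on $G^2$ is a call on $G$ that is forwarded at most once; we do not limit the forwarding load. Universal matrices on $G^2$ compete with unbalanced matrices on $G$.

*Corollary 2:* If $P$ is $\kappa$-universal on $G^2$, then $\gamma(P)\ge\gamma(P^*)/(12\kappa)$ for every gossip matrix $P^*$ on $G$, including the optimizer of [BGPS05].

*Proof:* We may assume that $\gamma^*=\gamma(P^*)>0$. Let $S=I+P^*$, and let $C$ be the diagonal matrix of its column sums. Then $Q=\frac12SC^{-1}S^\top$ is a symmetric gossip matrix on $G^2$. For $f\perp\mathbf1$, put $g=C^{-1}S^\top f$. Expanding the square gives
$$f^\top L_Qf=\sum_{i,j}S_{ij}(f_i-g_j)^2=\|f-g\|^2+\sum_{i,j}P^*_{ij}(f_i-g_j)^2 .$$
It follows that $g^\top L_{P^*}g\le2f^\top L_Qf$. Therefore
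$$\|f\|\le\|f-g\|+\operatorname{dist}(g,\mathbb R\mathbf1)\le\big(1+\sqrt{2/\gamma^*}\big)\,(f^\top L_Qf)^{1/2}.$$
Since $\gamma^*\le\operatorname{Tr}L_{P^*}/(n-1)\le4$, we get $\gamma(Q)\ge\gamma^*/(2+\sqrt2)^2\ge\gamma^*/12$. Finally, $\gamma(P)\ge\gamma(Q)/\kappa$. ∎

### B. Short Contact Lists

We use the following theorem of Kyng, Luh and Song [KLS20], which builds on [MSS15].

*Lemma 5 ([KLS20]):* Let $\xi_a$ be finitely many independent real random variables with finite supports, let $u_a$ be vectors, and put $\sigma^2=\|\sum_a\operatorname{Var}(\xi_a)(u_au_a^\top)^2\|$. Then some outcome satisfies $\|\sum_a(\xi_a-\mathbb E\xi_a)u_au_a^\top\|\le4\sigma$.

The next lemma is close to the sparsifiers of [CCPP18]. We also need to control the rate at which each node calls.

*Lemma 6:* For every gossip matrix $P$ with $\gamma(P)>0$, there is a gossip matrix $P'$ with $L_{P'}\succeq L_P/6$ and at most $576$ nonzero off-diagonal entries in each row.

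*Proof:* Write $L=L_P$, and let $L^+$ be its pseudoinverse. Consider only the ordered pairs $i\ne j$ with $c_{ij}=P_{ij}+P_{ji}>0$, and let $R_{ij}=b_{ij}^\top L^+b_{ij}$.

Draw a spanning tree with probability proportional to the product of its weights $c_{ij}$, and root it at a fixed node. Let $\tau_{ij}$ be the probability that $j$ is the parent of $i$. By Kirchhoff's formula, $\tau_{ij}+\tau_{ji}=c_{ij}R_{ij}$. So the numbers $q_{ij}=P_{ij}+\tau_{ij}$ satisfy
$$\sum_jq_{ij}\le2,\qquad q_{ij}+q_{ji}=c_{ij}(1+R_{ij}).$$

Set $K=192$. Independently round each $Kq_{ij}$ up or down to an integer $\xi_{ij}$, preserving its mean. Then $\operatorname{Var}\xi_{ij}\le\mathbb E\xi_{ij}$. Define
$$u_{ij}=\frac1{\sqrt K}\Big(\frac{(L^+)^{1/2}b_{ij}}{\sqrt{1+R_{ij}}}\ \oplus\ \frac{e_i}{\sqrt2}\Big)\in\mathbb R^{2n},\qquad\text{so that }\|u_{ij}\|^2\le\frac3{2K}.$$
The first diagonal block of $\sum\mathbb E\xi_{ij}\,u_{ij}u_{ij}^\top$ is the projection onto $\mathbf1^\perp$. The second is diagonal, with entries at most one. This positive semidefinite matrix therefore has norm at most $2$, and $\sigma^2\le3/K=1/64$.

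Lemma 5 now gives an outcome with deviation at most $1/2$. Its two diagonal blocks yield
$$\sum_{i,j}\frac{\xi_{ij}}{K(1+R_{ij})}b_{ij}b_{ij}^\top\succeq\tfrac12L,\qquad\sum_j\xi_{ij}\le3K=576\quad\text{for each }i .$$
Take $P'_{ij}=\xi_{ij}/(3K)$, and put the remaining probability on the diagonal. ∎

Theorem 3 and Lemma 6 together prove Theorem 4(b).

### C. Limits of Local Rules

*Proof of Theorem 4(c):* Let $d\ge3$ and $\ell=2^d$. To each vertex $u$ of the hypercube $\{0,1\}^d$, attach $\ell$ paths $u,v_1,\dots,v_\ell$ that are disjoint except at $u$. Call each $v_\ell$ a *tip*. The number of nodes is $n=2^d(1+\ell^2)$, so $\log_2n\le4d$ and $n^{1/4}\le\ell-1$.

For $k\in\{1,\dots,d\}$, divide the nodes into two *sides* according to bit $k$ of the cube vertex to which they are attached. Form $G_k$ by joining the tips on each side into a clique. Each clique has $N=2^{d-1}\ell$ nodes.

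**The local rule.** A ball of radius $\ell-1$ around a cube vertex contains no tip. The rule therefore gives the cube vertices the same rows in all the graphs $G_k$. For some $k$, these rows put total probability at most $2^d/d$ on cube edges in direction $k$. These are the only edges of $G_k$ between the sides. Testing with the function equal to $\pm1$ on the two sides gives
$$\gamma(P)\le\frac{4\cdot2^d}{dn}=\frac4{d(1+\ell^2)}. \tag{7}$$

**A balanced matrix.** Define a symmetric $Q$ on $G_k$ with the following weights:

- $1/2$ on each cube edge in direction $k$, and zero on the other cube edges;
- $1/(2\ell)$ on the first edge of each path, and $1/2$ on its other edges;
- $1/(2N)$ on each clique edge.

The row sums are at most one, and we put the remainder on the diagonal.

Given a function $f$, let $a_0,a_1$ be its means on the two cliques. For a path $\pi=(u,v_1,\dots,v_\ell)$ on the side with mean $a$, put
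$$D_\pi=(f(v_\ell)-a)^2+\sum_{s<\ell}(f(v_s)-f(v_{s+1}))^2,\qquad D'_\pi=\frac{(f(u)-f(v_1))^2}{\ell}.$$
Let $D_0$ be the sum of the squared differences of $f$ across the cube edges in direction $k$. Then
$$D:=f^\top L_Qf=D_0+\sum_\pi(D_\pi+D'_\pi).$$

By Cauchy–Schwarz, $(f(v_s)-a)^2\le\ell D_\pi$, and hence $(f(u)-a)^2\le2\ell(D_\pi+D'_\pi)$. Average the latter inequality over the $\ell$ paths at $u$. It follows that the squared deviations of $f$ from the mean $a$ of its side sum to at most $\ell^2D$ over the path nodes, and to at most $2(D-D_0)$ over the cube vertices. Comparing the two means across each cube edge in direction $k$ gives
$$2^{d-1}(a_0-a_1)^2\le3\big(2(D-D_0)+D_0\big)\le6D .$$
Consequently
$$\sum_v\Big(f(v)-\frac{a_0+a_1}2\Big)^2\le2(\ell^2+2)D+\frac n2(a_0-a_1)^2\le10(1+\ell^2)D .$$
Thus $\gamma_{\rm bal}(G_k)\ge1/(10(1+\ell^2))$. With (7), this gives $\gamma(P)\le40\,\gamma_{\rm bal}(G_k)/d\le160\,\gamma_{\rm bal}(G_k)/\log_2n$. ∎

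## IV. AVERAGING TIME ON A GIVEN INPUT

Let $P$ be $\kappa$-universal, and write $L=L_P$. Comparison with the transposition of an edge gives $2b_{ij}b_{ij}^\top\preceq\kappa L$. Hence $\ker L=\mathbb R\mathbf1$, and
$$b_{ij}^\top L^+b_{ij}\le\kappa/2\qquad(\{i,j\}\in E). \tag{8}$$
For $v\perp\mathbf1$, define
$$\|v\|_*=(v^\top L^+v)^{1/2}=\sup\{g^\top v:\ g^\top Lg\le1\}.$$

We first show that whatever a short schedule removes from a vector is small in this norm. We then show that gossip removes such vectors quickly. Potentials built from $\|\cdot\|_*$ were used for gossip in [BBG20] and [EBB+21].

*Lemma 7:* Let $Q_1,\dots,Q_T$ be balanced, and let $v=y-Q_T\cdots Q_1y$. Then $\|v\|\le2\|y\|$ and $\|v\|_*^2\le\kappa T^2\|y\|^2$. If every $Q_s$ is symmetric and positive semidefinite, then $\|v\|_*^2\le\frac12\kappa T\|y\|^2$.

*Proof:* Put $y_s=Q_s\cdots Q_1y$ and $y_0=y$, so that $v=\sum_s(I-Q_s)y_{s-1}$. Doubly stochastic matrices are contractions, so $\|y_s\|\le\|y\|$. This gives the first bound.

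For balanced $Q$, Jensen's inequality gives $\|(I-Q^\top)g\|^2\le g^\top L_Qg\le\kappa\,g^\top Lg$. Hence $\|(I-Q)w\|_*\le\sqrt\kappa\,\|w\|$ for all $w$. Summing over $s$ gives the second bound.

If also $0\preceq Q\preceq I$, then $I-Q=\frac12L_Q\preceq\frac\kappa2L$. Cauchy–Schwarz for the form $I-Q$ gives
$$\|(I-Q)w\|_*^2\le\tfrac\kappa2\,w^\top(I-Q)w\le\tfrac\kappa2\big(\|w\|^2-\|Qw\|^2\big).$$
Therefore $\|v\|_*^2\le T\sum_s\frac\kappa2(\|y_{s-1}\|^2-\|y_s\|^2)\le\frac12\kappa T\|y\|^2$. ∎

*Proof of Theorem 5:* Write $y(0)=v+w$, where $w=Q_T\cdots Q_1y(0)$. Both parts are orthogonal to $\mathbf1$, and $\|w\|\le\delta\|y(0)\|$. Given the calls, both algorithms are linear and fix the constant vectors. We may therefore run the two parts separately and apply Minkowski's inequality.

Let $\mathcal G$ denote the generator of the process. The second moments obey linear differential equations, so $\frac d{dt}\mathbb E\Phi=\mathbb E\,\mathcal G\Phi$ for every quadratic form $\Phi$. In what follows, $x$ and $z$ are orthogonal to $\mathbf1$.

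**Part (a).** Direct calculation and (8) give
$$\mathcal G\|x\|^2=-\tfrac12x^\top Lx,\qquad\mathcal G\|x\|_*^2\le-\|x\|^2+\tfrac\kappa8x^\top Lx .$$
Thus $\mathcal G(\|x\|_*^2+\frac\kappa4\|x\|^2)\le-\|x\|^2$. Also, $\|x(t)\|$ never increases. For the run started at $v$, Lemma 7 yields
$$t\,\mathbb E\|x(t)\|^2\le\|v\|_*^2+\tfrac\kappa4\|v\|^2\le\tfrac12\kappa(T+2)\|y(0)\|^2 .$$
The run started at $w$ has norm at most $\|w\|$ at all times. This proves (a).

**Part (b): decay.** For $\mathcal A_T(P)$,
$$\begin{aligned}
\mathcal G\|x\|^2&=2\omega\,(z^\top x-\|x\|^2)-\tfrac12x^\top Lx,\\
\mathcal G\|x+z\|_*^2&\le-2T\,(x+z)^\top x+\tfrac12\kappa T^2\,x^\top Lx .
\end{aligned}\tag{9}$$
Since $\kappa T^2\omega=T$, these combine to give
$$\mathcal G\big(\|x+z\|_*^2+\kappa T^2\|x\|^2\big)\le-4T\|x\|^2 .$$
For the run started at $x=z=v$, Lemma 7 yields
$$\int_0^\infty\mathbb E\|x(s)\|^2ds\le\frac{4\|v\|_*^2+\kappa T^2\|v\|^2}{4T}\le2\kappa T\|y(0)\|^2 .$$
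By Jensen's inequality, the time average of this run has mean square at most $2\kappa T\|y(0)\|^2/t$.

**Part (b): stability.** Put $\theta=T-\frac12$, $\mu=\omega/\theta$ and $H=\mu(L+\mu I)^{-1}$. Then $0\preceq H\preceq I$ and $\theta HL=\omega(I-H)$. By (8), every edge satisfies $\theta^2b_{ij}^\top Hb_{ij}\le\theta^2\mu\kappa/2\le\frac12$. Hence
$$\mathcal G(z^\top Hz)\le2\omega z^\top H(x-z)-2\omega z^\top(I-H)x+\tfrac12x^\top Lx .$$
Let $\Psi=\|x\|^2+z^\top Hz$. Adding the first line of (9), we get
$$\mathcal G\Psi\le-2\omega\big(\Psi-2z^\top Hx\big)=-2\omega\big[x^\top(I-H)x+(x-z)^\top H(x-z)\big]\le0. \tag{10}$$
The run started at $x=z=w$ therefore has $\mathbb E\|x(s)\|^2\le2\|w\|^2$ for all $s$. The same bound holds for its time average. This proves (b). ∎

When one schedule works for all inputs, the dependence on the accuracy is logarithmic.

*Corollary 3:* Let $P$ be $\kappa$-universal, and suppose that a product of $T$ balanced gossip matrices has norm at most $1/2$ on $\mathbf1^\perp$. Then $\mathcal A_{3T}(P)$ satisfies
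$$\mathbb E\|y(t)\|^2\le2e^{-t/(6\kappa T)}\|y(0)\|^2 .$$
If the factors are symmetric and positive semidefinite, then $\mathcal A(P)$ satisfies $\mathbb E\|y(t)\|^2\le e^{-t/(4\kappa T)}\|y(0)\|^2$.

*Proof:* Apply Lemma 7 to a unit eigenvector $y$ of $L$ with eigenvalue $\gamma(P)$. Then $\frac12\le y^\top v\le\sqrt{\gamma(P)}\,\|v\|_*$. In the semidefinite case this gives $\gamma(P)\ge1/(2\kappa T)$, and Theorem 1 applies.

In general it gives $\gamma(P)\ge1/(4\kappa T^2)$. With parameter $3T$ we then have $\mu\le\gamma(P)$, so $H\preceq\frac12I$ on $\mathbf1^\perp$. Thus $2z^\top Hx\le\Psi/\sqrt2$. By (10), $\mathcal G\Psi\le-\omega\Psi/2$, where now $\omega=1/(3\kappa T)$. ∎

## V. APPLICATIONS

### A. Wireless Networks

For sensors placed uniformly at random, [BGPS05] found that calling a uniformly chosen neighbor is of optimal order. This can fail badly for other placements.

Take transmission radius $1$, and put nodes at $(0,s)$ and $(1,s)$ for $n/2$ distinct values $s\in[0,1]$. The graph consists of two cliques joined by a perfect matching. Uniform calls put total weight $2$ on the matching, which gives $\gamma\le8/n$. On the other hand, let $Q$ be the average of the matching permutation and the matrix that averages within each clique. Then $\gamma(Q)=1$. The rule of Theorem 4(a), with $\eta=1$, therefore has $\gamma(P)\ge1/(2\log_2n)$.

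The guarantee of that rule holds for every connected placement, and it uses no positions. If a fixed upper bound on $n$ is used in defining $\rho$, then the arrival or departure of a node changes only the rows within $O(\rho)$ hops of it.

### B. Peer-to-Peer Networks

A peer usually maintains only a few outgoing connections. Theorem 4(b) shows that a bounded number suffices, however dense the graph of permitted connections is. The statement has a purely graph-theoretic form.

*Corollary 4:* Every connected graph $G$ has a spanning subgraph $F$, orientable with out-degrees at most $576$, such that every matching $M$ of $G$ and every $f\in\mathbb R^V$ satisfy
$$\sum_{\{i,j\}\in M}(f_i-f_j)^2\le6\log_2n\sum_{\{i,j\}\in F}(f_i-f_j)^2 .$$
In particular, a cut that is crossed by $k$ disjoint edges of $G$ is crossed by at least $k/(6\log_2n)$ edges of $F$.

*Proof:* Let $F$ consist of the edges used by the matrix $P$ of Theorem 4(b). Since $P_{ij}+P_{ji}\le2$, the form $f^\top L_Pf$ is at most twice the sum over $F$. If $Q$ is the permutation matrix that swaps the endpoints of each edge of $M$, then $f^\top L_Qf$ is exactly twice the sum over $M$. ∎

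### C. Approximate Locally Decodable Codes

Lemma 1 also has a consequence outside networks. Following Briët, Dvir, Hu and Saraf [BDHS14], call $v_1,\dots,v_n\in\mathbb R^d$ a *two-query $(\alpha,\delta)$-approximate locally decodable code* if there are matchings $M_1,\dots,M_d$ on $\{1,\dots,n\}$ with two properties:

- $\sum_k|M_k|\ge\delta dn$;
- for each $\{i,j\}\in M_k$, the span of $v_i,v_j$ contains a unit vector whose $k$th coordinate is at least $\alpha>0$.

They proved that $n\ge2^{\Omega(\alpha\delta\sqrt d)}$. They obtained an exponent linear in $d$ in special cases, and conjectured that this holds in general. We know of no earlier proof of the conjecture.

*Corollary 5:* Every such code satisfies $2n\ge2^{\alpha^2\delta d}$.

*Proof:* We may assume that each $v_i$ is a unit vector, since rescaling, or replacing a zero vector, does not shrink any span. Apply Lemma 1 to the $2n$ points $\pm v_i$, obtaining matrices $A_i^\pm$. Put $C_i=A_i^++A_i^-$, so that $\operatorname{Tr}C_i\le\log_2(2n)$.

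Up to sign, each of $v_i-v_j$ and $v_i+v_j$ is a difference of these points in two ways. Averaging the two instances of (1) shows that, when the vector is nonzero, the projection onto it is at most $\frac12(C_i+C_j)$. The two vectors are orthogonal, so the projection onto the span of $v_i,v_j$ is at most $C_i+C_j$.

Thus $(C_i+C_j)_{kk}\ge\alpha^2$ for $\{i,j\}\in M_k$. Summing over all pairs and all $k$ gives
$$\alpha^2\delta dn\le\sum_i\operatorname{Tr}C_i\le n\log_2(2n).\qquad∎$$

## VI. CONCLUSION

On every connected network, one choice of calling probabilities dominates all balanced choices within a factor $\log_2n$, and the hypercube shows that this factor is exact. Up to a constant, the same guarantee can be obtained from neighborhoods of logarithmic radius, or with contact lists of bounded length. Against symmetric positive semidefinite schedules, and at fixed additive relative error, knowledge of the entire topology and of the data therefore saves at most a logarithmic factor in time.

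Two questions remain open. The first is whether logarithmic horizon and bounded contact lists can be achieved together. The second is whether an $O(\log n)$-universal matrix can be given by a simple formula, with no SDP inside the clusters.
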